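\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Lp}{\mathsf{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\NFD}{\mathrm{NFD}}
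\newcommand{\inn}[2]{\langle #1,#2\rangle}

\title{Feature Learning at Infinite Depth:\\ A Counterexample and a Short Proof of the Corrected Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Residual networks under depth-$\mu$P scaling continue to learn features as their width and depth
grow. The main theorem of Yao, Wu and Gao (arXiv:2512.21075) identifies their training limit with
neural feature dynamics (NFD), a stochastic system in which the backward weights are independent of
the forward weights. We set out to simplify its proof and found that the statement is false. For a
linear network that meets all its hypotheses, the output after one SGD step with rate $\eta_c$
tends to $3e\eta_c$, while NFD gives $2e\eta_c$. We then prove two repaired statements by one short
argument. Networks trained with independent backward weights converge to NFD. Networks trained by
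backpropagation converge to NFD with two additional response terms. Both results hold for any
number of steps under the original Lipschitz conditions. Nondegeneracy is not needed, and existence
of the limit is proved instead of assumed. The proof places all depths on one Gaussian space and
uses one maximal inequality and one contraction lemma. We do not prove a convergence rate.
\end{abstract}

\section{Introduction}

Scaling limits replace the training of a large network by a system that no longer depends on its
size. For ResNets of width $n$ and depth $L$ with one layer per block, the depth-$\mu$P scaling
multiplies each branch by $1/\sqrt L$ and keeps feature updates of order one \cite{tp6,bordelon}.
The limit is hard to describe because each random matrix is used forward and then, transposed,
backward.

Yao, Wu and Gao \cite{ywg} argue that depth removes the effect of this reuse. Their Theorem~5.6
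asserts that, as $n\to\infty$ and then $L\to\infty$, the output under SGD converges to that of a
decoupled system called neural feature dynamics (NFD). Their argument combines the Tensor Program
Master Theorem with perturbation estimates for Cholesky factors. It assumes that NFD has a solution
with uniformly positive definite covariance matrices. A simpler proof has to begin with the
following question:
\begin{quote}
\textit{Which training algorithm does NFD describe, and how little is needed to prove convergence?}
\end{quote}
NFD does not describe backpropagation, so \textbf{Theorem~5.6 of \cite{ywg} cannot be proved as
stated}. One must change either the algorithm or the limit, and we treat both options.

\begin{itemize}[leftmargin=*]
\item \textbf{A counterexample.} One SGD step on a linear network separates the true limit from NFD
(Theorem~\ref{thm:counter}). We verify the nondegeneracy hypothesis at every training horizon and
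locate the missing terms.
\item \textbf{The corrected limit.} Theorem~\ref{thm:main} gives the conclusion of \cite{ywg} for
decoupled training, and the actual limit for backpropagation. It keeps the original smoothness
conditions and drops the other hypotheses.
\item \textbf{A short proof.} Each pass is the fixed point of a map that contracts uniformly in
$L\le\infty$. Existence, uniqueness, moment bounds and convergence follow together. We use no
Master Theorem, no factorization or inversion of covariance matrices, and no separate analysis of
initialization.
\end{itemize}

\section{Related Work}

\paragraph{Width limits.}
Conditioning a Gaussian matrix on its earlier uses is due to Bolthausen \cite{bolthausen} and
Bayati and Montanari \cite{bm}, and it underlies Tensor Programs \cite{tp3}. Our
Proposition~\ref{prop:width} is a version of that theory, proved by the same method. Writing
limiting weights through isonormal Gaussian maps and their adjoints is also known. See Chaintron,
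Chizat and Maass \cite{ccm} for two-layer blocks under $1/L$ scaling, and \cite{operator} for
$\mu$P width limits.

\paragraph{Depth limits and response terms.}
Bordelon et al.\ \cite{bordelon} derive infinite-depth equations with response functions by
dynamical mean-field theory, at a physics level of rigor. Bordelon, Chaudhry and Pehlevan
\cite{bcp} state explicitly that these functions contribute at order one under $1/\sqrt L$
scaling. For linear ResNets, Yang et al.\ \cite[Section~4]{tp6} retain the corresponding terms in
the depth limit, and Zhang and Hayou \cite{zh} show that the width and depth limits commute during
training.

\paragraph{Relation to prior work.}
The survival of the response terms is thus not our discovery. We turn it into a counterexample to
\cite{ywg} and prove convergence for nonlinear one-layer blocks, for which we know of no earlier
complete proof. The decoupled system and the induction over training steps come from \cite{ywg},
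but we use none of its lemmas. Our treatment of anticipating integrals adapts the asymptotic
equicontinuity argument of empirical process theory \cite{vw}. The contraction uses Bielecki's
classical exponential weights.

\section{Preliminaries}

\paragraph{Model and Training Setup.}
The network of \cite{ywg} maps $\xi\in\R^d$ to $f=v^\top h_L/n$, where
\[
h_0=U\xi/\sqrt d,\qquad h_\ell=h_{\ell-1}+(Ln)^{-1/2}\,\bm W_\ell\,\phi(h_{\ell-1}).
\]
The entries of $U,\bm W_\ell,v$ start as independent standard Gaussians. All are trained by SGD
with rate $\eta_cn$ and loss $\mathcal L$ on a fixed stream $(\xi^k,y^k)_{k\ge0}$. Superscripts
index training steps, and from now on $U,\bm W_\ell,v$ denote initial values. Put
\begin{gather*}
\inn uw_n=u^\top w/n,\qquad |u|_n^2=\inn uu_n,\qquad M_\ell=\bm W_\ell/\sqrt{Ln},\qquad
Q_{ik}=(\xi^i)^\top\xi^k/d,\\
x_\ell^k=\phi(h^k_{\ell-1}),\qquad c_k=-\eta_c\mathcal L'(f^k,y^k).
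\end{gather*}
Summing the rank-one updates gives $f^k=\inn{g_L^k}{h_L^k}_n$ and
\begin{equation}\label{eq:net}
\begin{aligned}
h_0^k&=U\xi^k/\sqrt d+\sum_{i<k}c_iQ_{ik}\,g_0^i,\qquad\qquad g_L^k=v+\sum_{i<k}c_ih_L^i,\\
h_\ell^k&=h_{\ell-1}^k+M_\ell x_\ell^k+\frac1L\sum_{i<k}c_i\inn{x_\ell^i}{x_\ell^k}_n\,g_\ell^i,\\
g_{\ell-1}^k&=g_\ell^k+\phi'(h_{\ell-1}^k)\odot\Big[N_\ell g_\ell^k
+\frac1L\sum_{i<k}c_i\inn{g_\ell^i}{g_\ell^k}_n\,x_\ell^i\Big].
\end{aligned}
\end{equation}
A parameter $\rho\in\{0,1\}$ selects the algorithm. \emph{Backpropagation} ($\rho=1$) has
$N_\ell=M_\ell^\top$. In \emph{decoupled training} ($\rho=0$), the $N_\ell$ are independent copies
of the $M_\ell^\top$. This is the auxiliary process of \cite{ywg}.

\begin{assumption}\label{ass}
The functions $\phi$, $\phi'$ and $\mathcal L'(\cdot,y)$ are Lipschitz.
\end{assumption}

\paragraph{Neural Feature Dynamics.}
In integral form, NFD \cite[Definition~5.3 and Appendix~F]{ywg} is
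\begin{equation}\label{eq:nfd}
\begin{aligned}
H_0^k&=\hat U\xi^k/\sqrt d+\sum_{i<k}\mathring c_iQ_{ik}G_0^i,\qquad\qquad
G_1^k=\hat v+\sum_{i<k}\mathring c_iH_1^i,\\
H_t^k&=H_0^k+W_t^k+\int_0^ta_s^k\,ds,\\
G_t^k&=G_1^k+\int_t^1\phi'(H_s^k)\,dB_s^k+\int_t^1\phi'(H_s^k)\,b_s^k\,ds,
\end{aligned}
\end{equation}
with drifts
\begin{equation}\label{eq:drift}
a_s^k=\sum_{i<k}\mathring c_i\Sigma_s^{ik}G_s^i,\qquad
b_s^k=\sum_{i<k}\mathring c_i\Theta_s^{ik}\phi(H_s^i).
\end{equation}
Here $\Sigma_s^{ik}=\E[\phi(H_s^i)\phi(H_s^k)]$, $\Theta_s^{ik}=\E[G_s^iG_s^k]$,
$\mathring f^k=\E[G_1^kH_1^k]$ and $\mathring c_k=-\eta_c\mathcal L'(\mathring f^k,y^k)$. The
variables $\hat U\in\R^{1\times d}$ and $\hat v\in\R$ are standard Gaussian. The centered Gaussian
families $(W^k)$ and $(B^k)$ start at zero and have independent increments, with covariations
$\Sigma_s^{ik}ds$ and $\Theta_s^{ik}ds$. These four sources of randomness are independent.

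The printed Definition~5.3 has $\Sigma_0^{ik}$ in place of $Q_{ik}$. We follow Proposition~E.1 and
Appendix~F of \cite{ywg}, which agree with \eqref{eq:net}. The value $\mathring f^1$ computed below
is the same under both conventions.

\section{Forward--Backward Coupling Persists at Infinite Depth}

Besides Assumption~\ref{ass}, Theorem~5.6 of \cite{ywg} requires the following for every $K$: NFD
has a solution, and the matrices $(\Sigma_t^{ij})_{i,j\le K}$ and $(\Theta_t^{ij})_{i,j\le K}$ are
positive definite uniformly in $t$. It concludes that $f^k\to\mathring f^k$ under backpropagation.

\begin{theorem}[Counterexample]\label{thm:counter}
Let $\phi(x)=x$, $d=1$, $\xi^k=1$ for all $k$, $\mathcal L(f,y)=-f$ and $\eta_c>0$. All the
hypotheses just listed hold, and NFD has $\mathring f^1=2e\eta_c$. Under backpropagation,
\[
f^1\ \xrightarrow[n\to\infty]{\Prob}\ \eta_c\big[2(1+1/L)^L+(1+1/L)^{L-1}\big]
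\ \xrightarrow[L\to\infty]{}\ 3e\eta_c .
\]
The same holds for the loss $\frac12(f-y)^2$ with suitable labels.
\end{theorem}

The proof is in Appendix~\ref{app:counter}. In units of $\eta_c$, the input, hidden and output
weights contribute $e$, $e$ and $e$ to the true limit. In NFD they contribute $1$, $e-1$ and $e$.

\paragraph{The Missing Terms.}
The coupling at layer $\ell$ comes from the multiples of $M_\ell^\top g_\ell^0$ inside
$h^1_{\ell-1}$. Appendix~E of \cite{ywg} counts the one that enters through the update of layer
$\ell-1$, and finds an effect of order $L^{-2}$. However, the skip connections carry
$M_\ell^\top g_\ell^0$ into $g_m^0$ for \emph{every} $m<\ell$. It therefore enters $h_{\ell-1}^1$
through $\ell-1$ hidden updates of weight $1/L$, and through the input update with weight one. The
coupling has order $L^{-1}$ per layer, like the drift. The omission is visible already at $L=1$,
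where Proposition~E.1 of \cite{ywg} gives $4\eta_c$ and the true value is $5\eta_c$.

\section{Response Terms and the Corrected Limit}

\paragraph{One Gaussian Space for All Depths.}
Let $\Omega=\R^{\mathbb N}$ carry the standard Gaussian product measure. Put $\cH=\Lp^2(\Omega)$
and $\cE=\Lp^2([0,1];\cH)$. We write $\|\cdot\|$ and $\inn\cdot\cdot$ in both spaces,
$\|X\|_E=\|1_EX\|$ for $E\subset[0,1]$, and $\|\cdot\|_p$ for the norm of $\Lp^p(\Omega)$. Split
the coordinates of $\Omega$ into $\hat U$, $\hat v$ and two infinite sequences. Since $\cE$ is
separable, we can send an orthonormal basis of $\cE$ to either sequence. This defines isometries
\[
I,J:\cE\to\cH
\]
whose ranges are Gaussian spaces, independent of each other and of $(\hat U,\hat v)$. For
$X,Z\in\cE$ take continuous versions of
\[
W_t^X=I(1_{[0,t]}X),\qquad B_t^Z=J(1_{[0,t]}Z).
\]
These are Gaussian martingales with variance rates $\|X_t\|^2$ and $\|Z_t\|^2$. They are
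independent for \emph{every} $X$ and $Z$, which serve only as indices. The choices
$W^k=W^{\phi(H^k)}$ and $B^k=B^{G^k}$ have the covariations required by NFD, even when these are
singular.

\paragraph{The Width Limit.}
Let $E_\ell=((\ell-1)/L,\ell/L]$. Define operators on $\cH$ by $I_\ell X=I(1_{E_\ell}X)$ and
$J_\ell X=J(1_{E_\ell}X)$. The next result is proved in Appendix~\ref{app:width}.

\begin{proposition}[Width limit]\label{prop:width}
Suppose Assumption~\ref{ass} holds. Define $H_\ell^{k,L},G_\ell^{k,L}\in\cH$ by running
\eqref{eq:net} in $\cH$, with $(\hat U,\hat v)$ for $(U,v)$, with $\inn\cdot\cdot$ for
$\inn\cdot\cdot_n$, and with
\[
I_\ell+\rho J_\ell^*\ \text{ for }M_\ell,\qquad J_\ell+\rho I_\ell^*\ \text{ for }N_\ell .
\]
For fixed $K$ and $L$, the empirical law of the $n$ coordinates of
$(h_\ell^k,g_\ell^k)_{k\le K,\ell\le L}$ converges in probability, in $2$-Wasserstein distance, to
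the law of $(H_\ell^{k,L},G_\ell^{k,L})_{k\le K,\ell\le L}$.
\end{proposition}

\paragraph{The Depth Limit.}
The adjoints carry the whole effect of weight reuse. At infinite depth they become two drifts.

\begin{definition}[NFD with response]\label{def}
The system $\NFD_\rho$ is \eqref{eq:nfd} for $H^k,G^k\in C([0,1];\cH)$, with $W^k=W^{\phi(H^k)}$,
$B^k=B^{G^k}$ and
\[
a_s^k=\sum_{i<k}\mathring c_i\Sigma_s^{ik}G_s^i+\rho R_s^k,\qquad
b_s^k=\sum_{i<k}\mathring c_i\Theta_s^{ik}\phi(H_s^i)+\rho\widetilde R_s^k .
\]
The responses $R^k,\widetilde R^k\in\cE$ are specified by requiring, for all $V\in\cE$,
\begin{align}
\inn{R^k}V&=\E\int_0^1\phi(H_s^k)\,dB_s^V,\label{eq:R}\\
\inn{\widetilde R^k}V&=\E\Big[G_1^kW_1^V+\int_0^1W_s^V\phi'(H_s^k)\,(dB_s^k+b_s^k\,ds)\Big].
\label{eq:Rt}
\end{align}
Stochastic integrals are limits in probability of left-endpoint Riemann sums on uniform grids.
\end{definition}

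Thus $\NFD_0$ is NFD. The right side of \eqref{eq:Rt} is $\E\int_0^1G_s^k\,dW_s^V$ written by
parts, so the two responses are symmetric. The integrands are not adapted, because $H^k$ depends on
entire earlier backward passes. Lemma~\ref{lem:ops} shows that the Riemann sums converge
nonetheless.

\begin{theorem}[Corrected convergence theorem]\label{thm:main}
Suppose Assumption~\ref{ass} holds and let $\rho\in\{0,1\}$. Then $\NFD_\rho$ has a unique
solution, and for every $k$,
\[
\max_{0\le\ell\le L}\Big(\|H_\ell^{k,L}-H_{\ell/L}^k\|+\|G_\ell^{k,L}-G_{\ell/L}^k\|\Big)
\xrightarrow[L\to\infty]{}0 .
\]
Consequently the output of the network trained by algorithm $\rho$ satisfies
\[
f^k\ \xrightarrow[n\to\infty]{\Prob}\ \E[G_L^{k,L}H_L^{k,L}]\ \xrightarrow[L\to\infty]{}\
\E[G_1^kH_1^k].
\]
\end{theorem}

The proof is in Appendix~\ref{app:depth}. Its main observation is that $H^k$ is the sum of a
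process independent of $J$ and a path of bounded variation. Such paths have small metric entropy,
so the stochastic integrals can be bounded for all of them at once. It is then irrelevant how the
actual path depends on the noise. By \eqref{eq:R} and \eqref{eq:Rt}, the same bound controls the
responses.

\begin{remark}[The example revisited]
In Theorem~\ref{thm:counter}, $\NFD_1$ has $R^0=\widetilde R^0=0$ and $R_t^1=r_tG_t^0$, where
\eqref{eq:R} reads $r_t=\eta_c+\int_0^t(\eta_ce^s+r_s)\,ds$. Hence $r_t=\eta_c(1+t)e^t$. The
response adds $\int_0^1r_t\,dt=e\eta_c$ to the output, which is exactly the missing amount.
\end{remark}

\begin{remark}[Other probability spaces]
Given a solution of NFD on another space, restrict to the $\sigma$-field generated by the solution
and its noises, and adjoin an independent Gaussian sequence. The maps
$1_{[0,t]}\phi(H^k)\mapsto W_t^k$ and $1_{[0,t]}G^k\mapsto B_t^k$ preserve inner products. The new
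variables extend them to isometries $I,J$ with independent Gaussian ranges, independent of
$(\hat U,\hat v)$. Our proofs use nothing else about $\Omega$, so Theorem~\ref{thm:main} with
$\rho=0$ applies to that solution too.
\end{remark}

\section{Conclusions}

Under depth-$\mu$P, depth does not restore gradient independence during training. NFD is the limit
of decoupled training, and backpropagation adds two response drifts of the same order as the SGD
drift. One fixed-point argument establishes both limits.

\paragraph{Limitations.}
Theorem~\ref{thm:main} replaces the theorem of \cite{ywg} and does not prove its original
statement. Like that statement, it takes the limits in sequence at a fixed training step. We make
no claim about the $O(L^{-1})$ mean-square rate of \cite[Corollary~5.7]{ywg} for either repaired
statement. ReLU does not satisfy Assumption~\ref{ass}.

\paragraph{Future Directions.}
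Two natural problems are to find the sharp depth rate when $\phi'$ is only Lipschitz, and to make
Proposition~\ref{prop:width} uniform in $L$. The second would give a joint limit.

\appendix

\section{Useful Mathematical Results}

We use three textbook facts. Below, $N(\delta)$ denotes a covering number at radius $\delta$.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item An $n\times n$ standard Gaussian matrix has expected operator norm at most $2\sqrt n$
\cite[Section~7.3]{vershynin}.
\item (Dudley's inequality \cite[Section~8.1]{vershynin}.) A separable centered Gaussian process
$\zeta$ with variances at most $\varepsilon^2$ satisfies
\[
\big\|\sup|\zeta|\big\|_p\le C_p\Big(\varepsilon+\int_0^\varepsilon\sqrt{\log N(\delta)}\,d\delta\Big),
\qquad 1\le p<\infty,
\]
where the index set carries the metric $\|\zeta_\tau-\zeta_{\tau'}\|_2$.
\item For every probability measure $\nu$ on $\R$, the monotone functions $\R\to[0,1]$ satisfy
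$\log N(\delta)\le C/\delta$ in $\Lp^2(\nu)$, with $C$ universal \cite[Theorem~2.7.5]{vw}.
\end{enumerate}

Let $\cP=\cE\times\Lp^1([0,1];\cH)$. For $p=(X,a)\in\cP$ put
\[
m_t(p)=\|X\|_{[0,t]}+\int_0^t\|a_s\|\,ds,\qquad
\bar m_t(p)=\operatorname*{ess\,sup}_{s\le t}\|X_s\|+\|a\|_{[0,t]} .
\]
The space $\cP$ is complete under $m_1$. The quantity $\bar m_t$ demands more integrability in
time, and this gain produces a contraction.

\begin{lemma}[Causal fixed points]\label{lem:fix}
Let $\Phi_L:\cP\to\cP$, for $L\in\mathbb N\cup\{\infty\}$, satisfy uniformly in $L$ and $t$
\[
\bar m_t(\Phi_Lp)\le C(1+m_t(p)),\qquad
\bar m_t(\Phi_Lp-\Phi_L\tilde p)\le C_\kappa\,m_t(p-\tilde p),
\]
the second whenever $m_1(p),m_1(\tilde p)\le\kappa$. Suppose $\Phi_Lp\to\Phi_\infty p$ for each
$p$. Then each $\Phi_L$ has a unique fixed point $p_L$, and $p_L\to p_\infty$.
\end{lemma}

\begin{proof}
Put $m^\lambda=\sup_te^{-\lambda t}m_t$ and $\bar m^\lambda=\sup_te^{-\lambda t}\bar m_t$. Direct
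integration gives $\|X\|_{[0,t]}\le(2\lambda)^{-1/2}e^{\lambda t}\bar m^\lambda(p)$. Cut $[0,t]$
into pieces of length at most $1/\lambda$, starting from $t$. Cauchy--Schwarz on each piece gives
$\int_0^t\|a_s\|ds\le\lambda^{-1/2}\sum_{j\ge0}e^{\lambda t-j}\bar m^\lambda(p)$. Hence
$m^\lambda\le3\lambda^{-1/2}\bar m^\lambda$.

For $\lambda_0=36C^2$ we obtain $m^{\lambda_0}(\Phi_Lp)\le\frac12(1+m^{\lambda_0}(p))$. So the
closed ball $\{m^{\lambda_0}\le1\}$ is invariant and contains every fixed point. On this ball
$m_1\le\kappa:=e^{\lambda_0}$, and each $\Phi_L$ is a $\frac12$-contraction for the equivalent norm
$m^\lambda$ with $\lambda=36C_\kappa^2$. Banach's theorem gives $p_L$, and
$m^\lambda(p_L-p_\infty)\le2m^\lambda(\Phi_Lp_\infty-\Phi_\infty p_\infty)\to0$.
\end{proof}

\section{Proof of the Counterexample}\label{app:counter}

We prove Theorem~\ref{thm:counter}. Write $c=\eta_c$ and $q=1+1/L$. For the linear loss,
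$c_k=\mathring c_k=c$ for all $k$.

\paragraph{The network.}
Fix $L$. All limits are in probability as $n\to\infty$. Let
$P_{m,\ell}=(\Id+M_m)\cdots(\Id+M_{\ell+1})$, with $P_{\ell,\ell}=\Id$. These matrices have
operator norm $O_\Prob(1)$ by (F1). We have $h_\ell^0=P_{\ell,0}U$ and
$g_\ell^0=P_{L,\ell}^\top v$.

If $w$ is independent of $M_\ell$, then given $w$ each of $M_\ell w$ and $M_\ell^\top w$ has
independent $\mathcal N(0,|w|_n^2/L)$ entries. Applying the law of large numbers layer by layer,
\[
|h_\ell^0|_n^2\to q^\ell,\qquad |g_\ell^0|_n^2\to q^{L-\ell}.
\]
Put $s_m=\inn{h_m^0}{h_m^1}_n$. Unrolling \eqref{eq:net} gives
\begin{equation}\label{eq:unroll}
h_m^1=h_m^0+c_0P_{m,0}\,g_0^0+\frac{c_0}L\sum_{\ell=1}^ms_{\ell-1}P_{m,\ell}\,g_\ell^0 .
\end{equation}
Since $v$ is independent of $U$ and of all $M_\ell$, we have $f^0\to0$ and
\[
\inn{h_m^0}{P_{m,\ell}g_\ell^0}_n=\inn{P_{L,\ell}P_{m,\ell}^\top h_m^0}{v}_n\to0 .
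\]
Pairing \eqref{eq:unroll} with $h_m^0$ therefore shows, by induction on $m$, that $s_m\to q^m$.
Pairing it with $v$ at $m=L$ gives
\[
f^1=\inn{v+c_0h_L^0}{h_L^1}_n
=f^0+c_0|g_0^0|_n^2+\frac{c_0}L\sum_{\ell=1}^Ls_{\ell-1}|g_\ell^0|_n^2+c_0s_L
\to c\,(q^L+q^{L-1}+q^L).
\]

\paragraph{The value given by NFD.}
Every solution of \eqref{eq:nfd}--\eqref{eq:drift} has
\[
H_t^0=\hat U+W_t^0,\qquad G_t^0=\hat v+B_1^0-B_t^0,\qquad
H_t^1=\hat U+W_t^1+cG_0^0+c\int_0^t\Sigma_s^{01}G_s^0\,ds .
\]
The process $G^0$ is centered and independent of $H^0$. Thus
$\Sigma_t^{01}=1+\int_0^t\Sigma_s^{01}ds$, so $\Sigma_t^{01}=e^t$. Since $\E[\hat vG_s^0]=1$,
\[
\mathring f^1=\E[(\hat v+cH_1^0)H_1^1]=c+c(e-1)+ce=2ec .
\]

\paragraph{The hypotheses.}
Assumption~\ref{ass} is clear. A solution exists by Theorem~\ref{thm:main} with $\rho=0$, whose
proof does not use this appendix. It remains to check nondegeneracy.

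Order the passes as $H^0,G^0,H^1,G^1,\dots$. For a given pass, let $\cV$ be the closed linear span
of $\hat U$, $\hat v$ and the noises of all earlier passes. The equations are linear, so the
earlier passes take values in $\cV$. So does the current pass after its own noise is subtracted. We
show by induction that its Gram matrix is positive definite for all $t$, and that
$H_t^k\notin\cV$ for $t>0$, respectively $G_t^k\notin\cV$ for $t<1$.

Consider $H^k$, and write $\Sigma_t=(\Sigma_t^{ij})_{i,j\le k}$. We have $H_0^0=\hat U$ and
$H_0^{j+1}-H_0^j=cG_0^j$. The variables $\hat U,G_0^0,\dots,G_0^{k-1}$ are linearly independent by
induction. Hence $\Sigma_s$ is positive definite at $s=0$, and by continuity near $0$. For
deterministic step functions $\alpha_j$ and $t>0$,
\[
\Big\|W_t^k-\sum_{j<k}\int_0^1\alpha_j\,dW^j\Big\|^2\ge\int_0^t\lambda_{\min}(\Sigma_s)\,ds>0 .
\]
The other generators of $\cV$ are orthogonal to all the $W^j$. So $H_t^k\notin\cV$, and
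$H_t^0,\dots,H_t^k$ are linearly independent. The argument for $G^k$ is the same with time
reversed, using $G_1^0=\hat v$ and $G_1^{j+1}-G_1^j=cH_1^j$. Finally, the smallest eigenvalues are
continuous on $[0,1]$, so they are bounded away from zero.

\paragraph{The squared loss.}
Take $y^k=\mathring f^k+1$, with $\mathring f^k$ from the solution above. Then $\mathring c_k=c$,
so the same processes solve NFD. Since $y^0=1$, the network has $c_0=c(1-f^0)\to c$, which is all
that the first paragraph used. \qed

\section{Width Convergence via Gaussian Conditioning}\label{app:width}

We prove Proposition~\ref{prop:width}. Say that a tuple of random vectors in $\R^n$ \emph{tends to}
a tuple in $\cH$, its counterpart, if its empirical law converges as in the proposition. Inner
products then converge, and hence so do the $c_k$. The relation is preserved by:
\begin{itemize}[leftmargin=*]
\item appending a continuous coordinatewise function of linear growth, such as $\phi(h)$ or
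$\phi'(h)\odot w$;
\item changing a vector by $o_\Prob(1)$ in $|\cdot|_n$, for instance by replacing a convergent
scalar coefficient with its limit;
\item appending an independent standard Gaussian vector, with an independent $\mathcal N(0,1)$
counterpart.
\end{itemize}
These follow because Wasserstein convergence is weak convergence together with convergence of
second moments. For the last item, apply Chebyshev's inequality conditionally on the old vectors.

Take $\rho=1$ first. For a layer $\ell$, write $A=\sqrt LM_\ell$, $\alpha=\sqrt LI_\ell$,
$\beta=\sqrt LJ_\ell$ and $\cA=\alpha+\beta^*$. The maps $\alpha,\beta$ are isometries. We go
through the operations of \eqref{eq:net} in order. For each layer we keep two lists $(u_i)$ and
$(w_j)$, initially empty and each orthonormal for $\inn\cdot\cdot_n$. Let $\cF$ be generated by
$U$, $v$ and the products $Au_i$, $A^\top w_j$ of all layers. Each list element will be
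$\cF$-measurable at the time it is added. We maintain three properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The computed vectors tend to their stated counterparts, jointly with $u_i,w_j,Au_i,A^\top w_j$.
The latter tend to variables $X_i,Z_j,\cA X_i,\cA^*Z_j$.
\item Each computed vector is within $o_\Prob(1)$ of an $\cF$-measurable vector.
\item All counterparts are functions of $\hat U$, $\hat v$ and the variables $\alpha X_i$,
$\beta Z_j$ of all layers.
\end{enumerate}
Coordinatewise operations and linear combinations preserve these properties. For (ii), note that if
$(x,\tilde x)$ tends to $(X,X)$, then $\psi(x)-\psi(\tilde x)$ tends to $0$ for each continuous
$\psi$ of linear growth.

Now consider a product $Ax$, where $x$ tends to $X$. The case of $A^\top$ is symmetric. By (F1) and
(ii) we may take $x$ to be $\cF$-measurable. By linearity and (i) we may subtract its projection on
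the $u_i$, so that $x\perp u_i$ and $X\perp X_i$. If $X=0$, then $|Ax|_n\to0$ by (F1), and we are
done. Otherwise normalize so that $|x|_n=\|X\|=1$. On the event $x=0$, whose probability vanishes,
use any measurable unit vector orthogonal to the $u_i$.

Let $\Pi_u,\Pi_w$ be the projections on the spans of the two lists. Orthogonal components of a
Gaussian matrix are independent. By induction over the revealed products, the block
$(\Id-\Pi_w)A(\Id-\Pi_u)$ is therefore distributed, given $\cF$, as that block of a fresh copy of
$A$, independently across layers. Hence
\[
Ax=\sum_j\inn{A^\top w_j}x_n\,w_j+(\Id-\Pi_w)z,
\]
where $z$ is a standard Gaussian vector independent of $\cF$. Since $\Pi_w$ has bounded rank,
$|\Pi_wz|_n\to0$.

The same decomposition holds in $\cH$. The standard Gaussian variable $\alpha X$ is orthogonal to
all the Gaussian variables in (iii), so it is independent of all existing counterparts. In
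particular $\inn{\cA^*Z_j}X=\inn{\beta Z_j}X$. Likewise, if $Z\perp Z_j$ for all $j$, then
$\beta Z$ is independent of $X$, and $\inn{\beta^*X}Z=0$. Thus $\beta^*X$ lies in the span of the
$Z_j$, and
\[
\cA X=\sum_j\inn{\cA^*Z_j}X\,Z_j+\alpha X .
\]
Comparing the two displays shows that $Ax$ tends to $\cA X$, jointly with all earlier vectors.
Adding $x$ to the list $(u_i)$ restores (i)--(iii).

For $\rho=0$, the independent matrices $\sqrt LM_\ell$ and $\sqrt LN_\ell$ are never transposed.
The same argument applies to each with an empty list $(w_j)$, and with $\cA=\alpha$ or $\cA=\beta$
respectively. \qed

\section{Depth Convergence via a Fixed-Point Argument}\label{app:depth}

\subsection{Anticipating Sums}

For a path $y$, let $|y|_\BV$ be its supremum norm plus its total variation. Call a process
$D_s=F_s(Y_s)$ \emph{$\kappa$-admissible} if the following hold.
\begin{itemize}[leftmargin=*]
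\item $F$ and $Y$ are constant in $s$ on the intervals of a deterministic finite partition of
$[0,1]$.
\item The random functions $F_s:\R^m\to\R$, with $m\le2$, are $\Lambda$-Lipschitz and measurable
with respect to the $\sigma$-field $\sigma(I)$ generated by the range of $I$.
\item $Y$ is a random path with $\||Y|_\BV\|_2\le\kappa$. It may depend on $J$ in any way.
\end{itemize}
Here $\Lambda>0$ is a fixed number, on which constants may depend. In our applications it is
determined by $\phi$.

\begin{lemma}[Maximal inequality]\label{lem:sum}
Let $D$ be $\kappa$-admissible and let $Z\in\cE$ with $\|Z\|\le1$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $F_s(0)=0$, then $\|\int_0^1D\,dB^Z\|_{3/2}\le C\kappa$.
\item If $|F|\le\Lambda$, then $\|\int_0^1D\,dB^Z\|_3\le C(1+\sqrt\kappa)$.
\item Along a sequence of such pairs $(D,Z)$ with $\kappa$ fixed, if
$\int_0^1D_s^2\|Z_s\|^2ds\to0$ in probability, then $\int_0^1D\,dB^Z\to0$ in probability.
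\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\kappa>0$. The measure $\nu(ds)=\|Z_s\|^2ds$ has mass at most one. Condition on
$\sigma(I)$. Then $\zeta_y=\int_0^1F_s(y_s)\,dB_s^Z$, indexed by deterministic step paths $y$ on
the partition, is a centered Gaussian process. Its metric is at most
$\Lambda\|y-y'\|_{\Lp^2(\nu)}$. If $|y|_\BV<r$, each coordinate of $y$ is a difference of two
monotone functions bounded by $r$. By (F3), these paths have $\log N(\delta)\le Cr/\delta$. By
(F2), the variable
\[
\Xi(r,\varepsilon)=\sup\big\{|\zeta_y|:\ |y|_\BV<r,\ \|F(y)\|_{\Lp^2(\nu)}<\varepsilon\big\},
\qquad\sup\emptyset=0,
\]
satisfies, conditionally and hence unconditionally,
\begin{equation}\label{eq:max}
\|\Xi(r,\varepsilon)\|_{24}\le C(\varepsilon+\sqrt{\varepsilon r}).
\end{equation}
The integral of $D$ is a finite sum and equals $\zeta_Y$.

Put $r_j=2^{j+1}\kappa$. Partition $\Omega$ into $\Omega_0=\{|Y|_\BV<r_0\}$ and
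$\Omega_j=\{r_{j-1}\le|Y|_\BV<r_j\}$ for $j\ge1$. Then $\Prob(\Omega_j)\le4^{-j}$. On $\Omega_j$ we
have $|\zeta_Y|\le\Xi(r_j,\varepsilon_j)$, where $\varepsilon_j=\Lambda r_j$ in case (a) and
$\varepsilon_j=2\Lambda$ in case (b). H\"older's inequality gives
\[
\|\zeta_Y\|_p\le\sum_{j\ge0}\|\Xi(r_j,\varepsilon_j)\|_{24}\,4^{-j(1/p-1/24)} .
\]
In case (a), with $p=3/2$, this is at most $C\kappa\sum_j2^{j-5j/4}$. In case (b), with $p=3$, it
is at most $C(1+\sqrt\kappa)\sum_j2^{j/2-7j/12}$. Both series converge. For (c), \eqref{eq:max}
gives
\[
\Prob(|\zeta_Y|>\delta)\le\kappa^2/r^2+\Prob(\|D\|_{\Lp^2(\nu)}\ge\varepsilon)
+C(\varepsilon+\sqrt{\varepsilon r})/\delta .
\]
Take the upper limit along the sequence, then let $\varepsilon\to0$, and then $r\to\infty$.
\end{proof}

\subsection{The Three Integrals}

To $H_0\in\cH$ and $p=(X,a)\in\cP$ associate the continuous process
\begin{equation}\label{eq:H}
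H_t=W_t^X+Y_t,\qquad Y_t=H_0+\int_0^ta_s\,ds .
\end{equation}
We call $\|H_0\|+m_1(p)$ the \emph{size} of $H$, and write $H^j\to H$ when the size of the
difference tends to zero. By the inequalities of Minkowski and Doob, twice the size bounds both
$\||Y|_\BV\|_2$ and $\|\sup_t|H_t|\|_2$.

For $s\in E_\ell$ put $s^-=(\ell-1)/L$ and $s^+=\ell/L$. For $L=\infty$ put $s^\pm=s$. For finite
$L$, define an operator $\cS_{L,H}:\cE\to\cH$, a bilinear form $\cB_{L,H}$ on $\cE$, and a vector
$\cR_{L,H}\in\cE$ by
\begin{gather*}
\cS_{L,H}Z=\int_0^1\phi'(H_{s^-})\,dB_s^Z,\qquad
\cB_{L,H}(V,Z)=\E\int_0^1W_{s^-}^V\,\phi'(H_{s^-})\,dB_s^Z,\\
\inn{\cR_{L,H}}Z=\E\int_0^1\phi(H_{s^-})\,dB_s^Z .
\end{gather*}

\begin{lemma}\label{lem:ops}
The three integrals converge in $\Lp^1(\Omega)$ as $L\to\infty$, which defines these objects for
$L=\infty$. Let $H,\tilde H$ have size at most $\kappa$. Uniformly in $L\le\infty$:
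\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\|\cS_{L,H}Z\|\le C_\kappa\|Z\|$ and $|\cB_{L,H}(V,Z)|\le C_\kappa\|V\|\|Z\|$. Moreover
$\|\cR_{L,H}\|_{[0,t]}\le C(\|H_0\|+m_t(p))$, with $C$ independent of $\kappa$.
\item If $H^L\to H$, then $\cS_{L,H^L}\to\cS_{\infty,H}$ in operator norm and
$\cR_{L,H^L}\to\cR_{\infty,H}$ in $\cE$. For each fixed $Z$,
$\cB_{L,H^L}(V,Z)\to\cB_{\infty,H}(V,Z)$ uniformly over $\|V\|\le1$.
\item If $H_0=\tilde H_0$, then
$\|\cR_{L,H}-\cR_{L,\tilde H}\|_{[0,t]}\le C_\kappa m_t(p-\tilde p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to prove the inequalities for finite $L$, since they pass to the limit. Let
$\|V\|,\|Z\|\le1$ and $S=1+\sup_s|W_s^V|$. Then $\|S\|_2\le3$ by Doob's inequality.

(i) The processes
\begin{equation}\label{eq:three}
\phi'(H_{s^-}),\qquad S^{-1}W_{s^-}^V\,\phi'(H_{s^-}),\qquad \phi(H_{s^-})-\phi(W_{s^-}^X)
\end{equation}
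are $2\kappa$-admissible as functions of $Y_{s^-}$. Lemma~\ref{lem:sum}(b) applies to the first two.
It bounds $\cS$ and, by Cauchy--Schwarz against $S$, also $\cB$. Lemma~\ref{lem:sum}(a) applies to
the third. The subtracted term $\int\phi(W^X_{s^-})\,dB_s^Z$ is a Wiener integral given
$\sigma(I)$, so it is centered and converges in $\Lp^2$. If $Z$ is supported in $[0,t]$, we may
replace $p$ by $1_{[0,t]}p$. This gives the bound on $\cR$.

(ii) Take any sequences of finite depths $L_j,L_j'\to\infty$, of processes $H^j,\tilde H^j\to H$,
and of $V_j,Z_j$ in the unit ball. For each expression in \eqref{eq:three}, subtract its version
for $(L_j',\tilde H^j,V_j)$ from its version for $(L_j,H^j,V_j)$. The differences are admissible
with $m=2$ and a common $\kappa$.

By Doob's inequality and path continuity, $\sup_s|H^j_{s^-}-H_s|\to0$ in probability. The same
holds for $\tilde H^j$ and for the Gaussian parts. So the first and third differences tend to zero
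uniformly in $s$, in probability. For the second, keep $Z_j=Z$ fixed and use in addition
\[
\E\int_0^1(W_s^V-W_{s^-}^V)^2\|Z_s\|^2ds\le\sum_\ell\|V\|_{E_\ell}^2\|Z\|_{E_\ell}^2
\le\max_\ell\|Z\|_{E_\ell}^2\to0 .
\]
By Lemma~\ref{lem:sum}(c), the integrals of the three differences against $B^{Z_j}$ tend to zero in
probability. By parts (b) and (a) of that lemma, they do so in $\Lp^2$, $\Lp^2$ and $\Lp^1$
respectively. The choice $H^j=\tilde H^j=H$ shows that the Riemann sums are Cauchy, uniformly over
the varying $V$ or $Z$. The choice $\tilde H^j=H$ then gives (ii).

(iii) Let $Z$ be supported in $[0,t]$. Write $p-\tilde p=(\Delta X,\Delta a)$ and
$H^\theta=\tilde H+\theta(H-\tilde H)$. Then
\[
\phi(H_{s^-})-\phi(\tilde H_{s^-})
=\Big(W_{s^-}^{\Delta X}+\int_0^{s^-}\Delta a_r\,dr\Big)\int_0^1\phi'(H^\theta_{s^-})\,d\theta .
\]
Integrate against $B^Z$ and exchange the finite sum with the integrals. This gives
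\[
\inn{\cR_{L,H}-\cR_{L,\tilde H}}Z=\int_0^1\Big[\cB_{L,H^\theta}(1_{[0,t]}\Delta X,Z)
+\int_0^t\inn{\Delta a_r}{\cS_{L,H^\theta}(1_{[r^+,1]}Z)}\,dr\Big]d\theta .
\]
By (i), the right side is at most $C_\kappa m_t(p-\tilde p)$ in absolute value.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We construct paths $H^k,G^k\in C([0,1];\cH)$ for all $L\le\infty$ at once, suppressing $L$ in the
notation. We show by induction on $k$ that they converge in $C([0,1];\cH)$ to their versions at
$L=\infty$.

Assume this for all $i<k$, which is no condition when $k=0$. For each $L$, define $\mathring c_i$,
$H_0^k$ and $G_1^k$ from the earlier paths as in \eqref{eq:nfd}. Define operators on $\cH$ by
\[
T_s=\sum_{i<k}\mathring c_i\,\inn{\phi(H_{s^-}^i)}{\,\cdot\,}\,G_{s^+}^i .
\]
All these objects are bounded in $L$ and converge. For $T_s$ this holds in operator norm, uniformly
in $s$.

\paragraph{Forward pass.}
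For $p\in\cP$, let $H$ be given by \eqref{eq:H} with initial value $H_0^k$, and set
\[
(\Phi_Lp)_s=\big(\phi(H_{s^-}),\ T_s\phi(H_{s^-})+\rho\,(\cR_{L,H})_s\big).
\]
We have $\|H_s\|\le\|H_0^k\|+m_s(p)$ and $\|H_s-\tilde H_s\|\le m_s(p-\tilde p)$. Together with
Lemma~\ref{lem:ops}(i) and (iii), these give the two inequalities required in Lemma~\ref{lem:fix}.
Lemma~\ref{lem:ops}(ii) gives $\Phi_Lp\to\Phi_\infty p$. Let $H^k$ be the process associated with
the unique fixed point. It converges in size as $L\to\infty$, hence also in $C([0,1];\cH)$.

\paragraph{Backward pass.}
Put $D_s=\phi'(H_{s^-}^k)$. For $p=(Z,b)\in\cP$, define $\Gamma\in C([0,1];\cH)$ and
$\widetilde R\in\cE$ by
\begin{align*}
\Gamma_t&=G_1^k+\cS_{L,H^k}(1_{[t,1]}Z)+\int_t^1D_sb_s\,ds,\\
\inn{\widetilde R}V&=\inn{G_1^k}{W_1^V}+\cB_{L,H^k}(V,Z)+\int_0^1\inn{W_{s^-}^V}{D_sb_s}\,ds .
\end{align*}
Set $(\Psi_Lp)_s=(\Gamma_{s^+},\ T_s^*Z_s+\rho\widetilde R_s)$. If $V$ is supported in $[t,1]$,
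then $W_{s^-}^V=0$ for $s\le t$. So Lemma~\ref{lem:ops}(i) gives
\begin{equation}\label{eq:back}
\sup_{s\ge t}\|\Gamma_s\|+\|\widetilde R\|_{[t,1]}
\le2\|G_1^k\|+C\Big(\|Z\|_{[t,1]}+\int_t^1\|b_s\|\,ds\Big).
\end{equation}
The maps are affine in $p$, and differences obey \eqref{eq:back} without the term $2\|G_1^k\|$.
Thus $\Psi_L$ satisfies the two inequalities of Lemma~\ref{lem:fix} with time reversed.

Now fix $p$ and let $L\to\infty$. The terms with $\cS$ and $\cB$ converge by
Lemma~\ref{lem:ops}(ii). The process $D$ is bounded and converges in probability, so $Db$ converges
in $\Lp^1([0,1];\cH)$ by dominated convergence. Finally, put $\gamma_\ell=\int_{E_\ell}\|b_s\|ds$.
For $\|V\|\le1$,
\[
\int_0^1\|W_s^V-W_{s^-}^V\|\,\|b_s\|\,ds\le\sum_\ell\|V\|_{E_\ell}\gamma_\ell
\le\Big(\max_\ell\gamma_\ell\cdot\sum_\ell\gamma_\ell\Big)^{1/2}\to0 .
\]
Hence $\Gamma$ converges in $C([0,1];\cH)$ and $\widetilde R$ converges in $\cE$. This gives
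$\Psi_Lp\to\Psi_\infty p$. By Lemma~\ref{lem:fix}, the fixed points exist, are unique, and
converge. Let $G^k$ be the corresponding $\Gamma$. By \eqref{eq:back} for differences, it converges
in $C([0,1];\cH)$. The induction is complete.

\paragraph{Identification.}
For $L=\infty$, the two fixed-point equations are those of Definition~\ref{def}. So $\NFD_\rho$ has
exactly one solution.

For finite $L$, the first components of the two fixed points are constant on $E_\ell$, with values
$X_\ell=\phi(H^k_{(\ell-1)/L})$ and $Z_\ell=G^k_{\ell/L}$. The increments of $W^X$ and $B^Z$ over
$E_\ell$ are therefore $I_\ell X_\ell$ and $J_\ell Z_\ell$. Test the responses against
$V=1_{E_\ell}V_0$ with $V_0\in\cH$. Since $W_{s^-}^V=1_{\{s>\ell/L\}}I_\ell V_0$, the definitions
give $\inn{\cR_{L,H^k}}V=\inn{X_\ell}{J_\ell V_0}$ and
$\inn{\widetilde R}V=\inn{Z_\ell}{I_\ell V_0}$. That is,
\[
\int_{E_\ell}(\cR_{L,H^k})_s\,ds=J_\ell^*X_\ell,\qquad
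\int_{E_\ell}\widetilde R_s\,ds=I_\ell^*Z_\ell .
\]
So the values of our paths at the points $\ell/L$ obey the recursion of
Proposition~\ref{prop:width}, and they equal $H_\ell^{k,L}$ and $G_\ell^{k,L}$. This proves the
convergence in depth. The statement about $f^k$ follows from Proposition~\ref{prop:width} and
continuity of the inner product. \qed

\end{document}
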